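\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Asynchrony in One-Shot Circular Formation of Disc-Shaped Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article considers $n$ agents that start at least $s$ apart inside a circle of radius $R$. Each receives a path to the circle once and follows it without sensing the others. The question is how much inter-agent clearance can be guaranteed when the timing of the agents is uncertain. For arbitrary speeds and delays and $R\ge 7s\sqrt n$, the optimal worst-case clearance is $\Theta(s/n)$ with straight paths. It is $\Theta(s/\sqrt n)$ if each agent may turn once, and further turns do not improve this order. On sufficiently large circles, any fixed relative speed mismatch $\eps>0$ already limits straight paths to $O(s\log n/n)$, with a constant depending on $\eps$. Finally, suppose that the goals must form a regular polygon, the agents start within $R/2$ of the centre, $R\ge n^2s$, and the top speed is $v$. The optimum for straight paths is then $\Theta(s/(1+\eps n))$ if the delay bound is at most $s/(2v)$, and $\Theta(s/n)$ if it is at least $s/v$. All the guarantees are attained by polynomial-time policies that use only the initial positions.
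\end{abstract}

\section{Introduction}

Spreading a swarm over a circle is a basic step in encirclement, boundary monitoring and pattern formation. For agents with little sensing or communication, it is attractive to compute all paths once and execute them without further coordination. Safety then rests on what the planner assumes about timing, although real agents receive their commands at different instants and move at slightly different speeds.

Most circle formation methods rely on repeated observation. The Look-Compute-Move algorithms in \cite{flocchini,maiti} bring asynchronous point robots to a regular polygon, and \cite{mondal} treats disc-shaped robots. Centralized planners instead rely on a schedule. In \cite{capt}, the assignment of least total squared distance keeps a clearance of $s/\sqrt2$ for $s$-separated starts and goals, provided that all agents leave together and arrive together. In \cite{solovey}, assignments of least total length are used to move discs one after another. In computational geometry, non-crossing rays from a point set are enumerated in \cite{garcia}, and non-crossing paths with few bends arise in boundary labeling \cite{bekos}. Neither work seeks the largest achievable distance between the paths.

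The closest earlier work is by Kumar and Ratnoo \cite{kr}. They use convex layers to assign goals on an enclosing circle in one shot, and prove that point agents moving straight at a common speed do not collide. They single out point size and identical speed as the two assumptions behind this guarantee. They observe that speeds may decrease from the outer layers inward, and they examine finite size, delays and heterogeneous dynamics by simulation. This leaves open what any one-shot policy can guarantee when both assumptions are dropped.

This article answers that question in the worst case, for $n$ agents with initial separation $s$ in a circle of radius $R$. The contributions are as follows.
\begin{enumerate}
\item Straight paths can always be chosen at least $s\sin(\pi/n)$ apart, which makes them safe under every timing. The order $s/n$ is optimal for every $R\ge7s\sqrt n$ (Theorems~\ref{th:rays} and~\ref{th:ring}). The obstruction is topological, and is stronger by a factor $\sqrt n$ than the bound obtained from packing.

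\item Nearly equal speeds do not remove the obstruction. For every fixed relative mismatch $\eps>0$ there are configurations in which, for all sufficiently large $R$, straight paths have clearance at most $C_\eps s\log n/n$, even without delays (Theorem~\ref{th:mismatch}).

\item A single right-angle turn removes it. A peeling policy always produces paths at least $s/(12(\sqrt n+1))$ apart. For $R\ge s\sqrt n$, this order is optimal among all paths (Theorem~\ref{th:turn} and Proposition~\ref{pr:cut}).

\item For goals forming a regular polygon and agents within $R/2$ of the centre, the straight assignment of least total length has an explicit clearance guarantee (Theorem~\ref{th:uniform}). Let $R\ge n^2s$ and let $v$ be the top speed. The guarantee then has order $s/(1+\eps n)$ for delay bounds up to $s/(2v)$, and order $s/n$ for delay bounds from $s/v$ onward. Both orders are optimal (Theorem~\ref{th:line}).
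\end{enumerate}
Thus, on large circles and under arbitrary timing, the number of discs of diameter $d\ll s$ that can always be deployed in one shot is $\Theta(s/d)$ with straight paths and $\Theta(s^2/d^2)$ with one turn.

Several tools are borrowed. Exchange inequalities for optimal assignments are standard and underlie \cite{capt}. A central estimate in Theorem~\ref{th:uniform} is a discrete relative of the Lipschitz bound on the directions of transport rays \cite{cfm}. Lemma~\ref{le:depth} is the classical depth-order principle \cite{gy}. The turning policy combines linear probing \cite{knuth} with the idea of removing agents from the outside inward, as convex layers do in \cite{kr}.

Section~\ref{sec:pre} collects three elementary lemmas, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves the results, Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:con} concludes.

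\section{Preliminaries}\label{sec:pre}

Throughout, $u(\theta)=(\cos\theta,\sin\theta)$ and $t_+=\max(t,0)$. The inequality $\sin t\ge 2t/\pi$ on $[0,\pi/2]$ is used without comment.

\subsection{Depth Order}

\begin{lemma}[cf.\ \cite{gy}]\label{le:depth}
Consider finitely many pairwise disjoint graphs of continuous functions on compact intervals. One of them has no point of another graph directly below it.
\end{lemma}
\begin{proof}
If one graph is below another at one common abscissa, it is below it at all common abscissae. Call a graph \emph{exposed} if no graph is below its right endpoint. The lowest of the graphs that end farthest to the right is exposed. Let $S$ be an exposed graph that ends farthest to the left, and suppose that some graphs lie below $S$. All of them end strictly before $S$ does. Among them, take those that end farthest to the right, and then the lowest of these. This graph is exposed, which contradicts the choice of $S$.
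\end{proof}

\subsection{Geometry of Two Agents}

\begin{definition}
Let $0\le\eps\le1$. Two distances $a,b\ge0$ are \emph{matched} if $\min(a,b)\ge(1-\eps)\max(a,b)$.
\end{definition}

\begin{lemma}[Overtaking]\label{le:over}
Let $e,u,u'$ be unit vectors with $\|u-e\|\le\alpha$ and $\|u-u'\|\le\beta$. Let $x'=x+De$ with $D>0$, and let $\eps>0$. Then $a=D/\eps$ and $b=a-D$ are matched, and
\[
\|(x+au)-(x'+bu')\|\le D(\alpha+\beta/\eps).
\]
\end{lemma}
\begin{proof}
Here $b=(1-\eps)a$, and the vector on the left equals $D(u-e)+b(u-u')$.
\end{proof}

\begin{lemma}[Crossing]\label{le:cross}
Let $x'-x=Du(\chi)$ with $D>0$ and $\chi\in[\pi/6,5\pi/6]$. If $-\eps/6\le\theta'<\theta\le\eps/6$, then $x+au(\theta)=x'+bu(\theta')$ for some matched $a,b>0$.
\end{lemma}
\begin{proof}
The solution is
\[
a=\frac{D\sin(\chi-\theta')}{\sin(\theta-\theta')},\qquad
b=\frac{D\sin(\chi-\theta)}{\sin(\theta-\theta')}.
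\]
The sines in the numerators are at least $\sin(\pi/6-1/6)>1/3$, and they differ by at most $\eps/3$.
\end{proof}

\section{Circular Distribution Problem with Uncertain Timing}\label{sec:prob}

Let $\mathcal C$ be the circle of radius $R$ about the origin. A \emph{configuration} consists of $n\ge4$ points $x_1,\dots,x_n$ inside $\mathcal C$ with $\|x_i-x_j\|\ge s$ for $i\ne j$. A \emph{plan} gives agent $i$ a path of length $\ell_i$ from $x_i$ to a goal $g_i\in\mathcal C$. The plan is \emph{straight} if each path is a segment, whose unit heading is then denoted by $u_i$. It is \emph{uniform} if the goals are the vertices of a regular $n$-gon. The following assumptions describe its execution.
\begin{enumerate}[label=(A\arabic*)]
\item The plan is computed once, from the initial positions.
\item Agent $i$ starts after an unknown delay in $[0,\tau]$.
\item It follows its path at an unknown positive constant speed in $[(1-\eps)v,v]$, and remains at its goal after arrival.
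\end{enumerate}
The parameter $\eps\in[0,1]$ is the \emph{mismatch}, and $\Delta=v\tau$. The collision guarantee of \cite{kr} concerns $\eps=\Delta=0$.

\begin{definition}
The \emph{clearance} $\kappa$ of a plan is the infimum of the distance between two agents, over all pairs, times and executions allowed by (A2) and (A3).
\end{definition}

Discs of diameter $d$ are safe if $\kappa>d$, and some execution makes them overlap if $\kappa<d$. The objective is to determine the largest clearance that can be guaranteed for every configuration. Two consequences of the model are used repeatedly.
\begin{enumerate}[label=(P\arabic*)]
\item Let $a\le\ell_i$ and $b\le\ell_j$ be matched. Then $\kappa$ is at most the distance between the points at arc lengths $a$ and $b$ on the paths of $i$ and $j$. To see this, take zero delays and speeds proportional to $a$ and $b$, passing to a limit if one of them is zero.
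\item Suppose that agents $i$ and $j$ have travelled $a$ and $b$ at time $t$, and that $j$ has not arrived. Then $a\le vt$ and $b\ge(1-\eps)v(t-\tau)$, so $a-b\le\Delta+\eps a$.
\end{enumerate}
The case $\eps=1$ is called \emph{asynchronous}. By (P1), $\kappa$ is then the least distance between two paths. That distance is maintained under every timing, including pauses.

\section{Main Results}\label{sec:main}

\subsection{Straight Paths Under Arbitrary Timing}

The first policy distributes the $n$ headings $u(2\pi k/n)$, $0\le k<n$, among the agents so as to maximize $\sum_i\ip{x_i}{u_i}$. Each agent follows its heading until it meets $\mathcal C$.

\begin{theorem}\label{th:rays}
For every configuration, the rays $\{x_i+au_i:a\ge0\}$ chosen by this policy are pairwise at least $s\sin(\pi/n)$ apart. Hence $\kappa\ge s\sin(\pi/n)$ for all $R$, $\eps$ and $\tau$.
\end{theorem}
\begin{proof}
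Fix $i\neq j$ and put $\alpha_0=\pi/n\le\pi/4$. Choose orthonormal coordinates in which $u_i=u(\alpha)$ and $u_j=u(-\alpha)$, with $\alpha_0\le\alpha\le\pi/2$. Write $x_i-x_j=(p,q)$. Exchanging the two headings cannot increase the sum, so $\ip{x_i-x_j}{u_i-u_j}\ge0$, that is, $q\ge0$. The difference of two points on the rays is
\[
(X,Y)=\big(p+(a-b)\cos\alpha,\ q+(a+b)\sin\alpha\big).
\]
Since $a+b\ge|a-b|$,
\begin{align*}
\|(X,Y)\|&\ge|X|\sin\alpha_0+Y\cos\alpha_0\\
&\ge|p|\sin\alpha_0+q\cos\alpha_0+|a-b|\sin(\alpha-\alpha_0)\\
&\ge(|p|+q)\sin\alpha_0\ge s\sin\alpha_0.\qedhere
\end{align*}
\end{proof}

The converse uses the following building block.

\begin{definition}
The \emph{triple} with radius $\rho$ and angle $\phi$ about a point $c$ consists of three agents at $c+ru(\phi)$, where $r\in\{\rho-s,\rho,\rho+s\}$.
\end{definition}

\begin{proposition}\label{pr:ring}
Let $\eps=1$, $N\ge4$ and $\gamma=2\pi/N$. Suppose that a configuration contains an agent at the origin and, for $0\le k<N$, a triple about the origin with angle $k\gamma$ and radius $\rho_k\in[\rho_-,\rho_+]$. Assume $\rho_->s$ and $\rho_++s<R$. Then every straight plan satisfies
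\begin{equation}\label{eq:ring}
\kappa\le\frac{s\gamma\,\rho_+}{\rho_-(1-\rho_+/R)}.
\end{equation}
\end{proposition}
\begin{proof}
Assume $\kappa>0$, so that all paths are disjoint. Let $S_k$ be the path of the middle agent of triple $k$. It is not radial, because it would then pass through another agent of the triple.

The path of the central agent is a radius of $\mathcal C$. Cut the disc along this radius. In polar coordinates on the cut disc, each $S_k$ is the graph of a continuous function $r=f_k(\phi)$ on a compact interval. By Lemma~\ref{le:depth}, some $S_k$ has no point of another $S_l$ radially between itself and the origin.

Consider the final part of this $S_k$, where $r>\rho_+$. It contains no point with polar angle $l\gamma$ for $l\ne k$, since the start of $S_l$ would lie radially below that point. It contains no point with polar angle $k\gamma$ either, since the polar angle is strictly monotone on $S_k$. This part therefore sweeps an angle of at most $\gamma$. If $h$ is the distance from the origin to the line of $S_k$, this says that
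\[
\gamma\ge\arcsin\frac h{\rho_+}-\arcsin\frac hR\ge\frac h{\rho_+}\Big(1-\frac{\rho_+}R\Big).
\]
The sine of the angle between $S_k$ and the line of triple $k$ is $h/\rho_k$. The other two agents of the triple are at distance $s$ from the start of $S_k$, on opposite sides, and $S_k$ is longer than $s$. One of them is thus within $sh/\rho_k$ of $S_k$, which gives \eqref{eq:ring}.
\end{proof}

\begin{theorem}\label{th:ring}
Let $\eps=1$. For every $n\ge4$ and $R\ge7s\sqrt n$, there is a configuration in which every straight plan has $\kappa\le170s/n$. If $n\to\infty$ and $R/(ns)\to\infty$, the constant $170$ can be replaced by $6\pi+o(1)$.
\end{theorem}
\begin{proof}
For $n\le12$, it suffices to start two agents at distance $s$. Otherwise let $m=\lfloor\sqrt{(n-1)/3}\rfloor\ge2$ and $N=m^2$. Use the configuration of Proposition~\ref{pr:ring} with
\[
\rho_k=3s\big(m+(k\bmod m)\big).
\]
Agents in triples with different residues have radii differing by at least $s$. Agents in distinct triples with the same residue have radii at least $2sm$ and angular distance at least $2\pi/m$, so they are at least $8s$ apart. At most $6m+2$ agents remain. Space them evenly on the circle of radius $7sm$.

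Take $\rho_-=3sm$ and $\rho_+=6sm$. Since $R\ge12sm$, \eqref{eq:ring} gives $\kappa\le8\pi s/m^2$. As $n\le3(m+1)^2\le27m^2/4$, this is at most $54\pi s/n<170s/n$.

For the second claim, take $N=\lfloor(n-1)/3\rfloor$ and all $\rho_k$ equal to $\rho=s(1+N/4)$. Neighbouring triples are at least $(sN/2)\sin(\pi/N)\ge s$ apart. Place the at most two remaining agents oppositely at radius $\rho+2s$. Then \eqref{eq:ring} gives $\kappa\le2\pi s/(N(1-\rho/R))=(6\pi+o(1))s/n$.
\end{proof}

\subsection{Straight Paths Under a Small Speed Mismatch}

When $\eps$ is small, paths may cross safely, and the depth-order argument no longer applies. Nevertheless, the gain over Theorem~\ref{th:rays} is at most logarithmic in $n$.

\begin{theorem}\label{th:mismatch}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. For every $n\ge4$ there is a configuration in which, for all sufficiently large $R$, every straight plan has
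\[
\kappa\le C_\eps\,s\,\frac{\log n}{n},
\]
even when $\tau=0$.
\end{theorem}
\begin{proof}
Let $N\ge100$ be an integer, and set
\begin{gather*}
\gamma=2\pi/N,\quad\rho=10sN,\quad\eta=\eps/6,\quad\mu=\eps/32,\\
T=\lfloor4\mu^{-1}\log N\rfloor+1,\qquad w=74s\gamma/\eps.
\end{gather*}
A \emph{ring} consists of $N$ triples about a common centre, with radius $\rho$ and equally spaced angles. The middle agents of neighbouring triples are at least $40s$ apart. A \emph{cluster} consists of two \emph{arms} of $T$ rings each, with centres $(100\rho t,0)$ and $(0,100\rho t)$ for $1\le t\le T$. The configuration consists of $G^2$ translates of the cluster on a $G\times G$ square grid of large spacing $L$. The numbers $G$ and $L$ are chosen in Step 1, and $G$ depends only on $\eps$.

Regard the paths as infinite rays for now. A \emph{witness} is a pair $i\neq j$ together with matched $a,b$ such that $\|x_i+au_i-x_j-bu_j\|\le w$. Steps 1--3 show that every choice of headings has a witness. Suppose that some choice has none.

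\textit{Step 1: In some cluster, all headings are close to one axis.}
Let $\mathcal K$ be the compact set of pairs $(u,u')$ of unit vectors with $|\det(u,u')|\ge\sin\eta$. For independent $p,p'$, the equation $y=ap-bp'$ determines $(a,b)$ continuously. It gives $a=b=1$ at $(p,p',y)=(u,u',u-u')$. Each $(u,u')\in\mathcal K$ therefore has a neighbourhood $\mathcal U\times\mathcal U'$ and a nonempty open cone $\mathcal V$ such that $a,b$ are positive and matched whenever $p\in\mathcal U$, $p'\in\mathcal U'$ and $y\in\mathcal V$. Choose a nonzero integer vector $z\in\mathcal V$.

Finitely many of these neighbourhoods, indexed by \emph{colours} $c$, cover $\mathcal K$. Fix $G>2\sum_c\|z_c\|_\infty$. Take $L$ so large that the clusters are at least $s$ apart and the following holds for every $c$. If two clusters differ by a positive integer multiple of $Lz_c$, then every vector from an agent of the first to an agent of the second lies in $\mathcal V_c$.

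Suppose that every cluster has a pair of headings in $\mathcal K$, and give it a colour $c$ such that $\mathcal U_c\times\mathcal U'_c$ contains that pair. At most $2\|z_c\|_\infty G$ cosets of $\mathbb Zz_c$ meet $\{1,\dots,G\}^2$. By the choice of $G$, two clusters of the same colour $c$ differ by a positive integer multiple of $Lz_c$. The first has an agent with heading in $\mathcal U_c$, and the second has one with heading in $\mathcal U'_c$. Their rays meet at matched distances, which is a witness.

Hence some cluster has no pair of headings in $\mathcal K$. After a rotation, each of its agents is either \emph{right-going}, with heading $u(\theta)$, or \emph{left-going}, with heading $u(\pi-\theta)$. In both cases $|\theta|\le\eta$, and $\theta$ is called the \emph{elevation} of the agent.

\textit{Step 2: In some ring, the elevations are nearly constant in each direction.}
One arm of this cluster makes an angle of at least $\pi/4$ with the horizontal. Number its rings $1,\dots,T$ from bottom to top. Every vector from an agent of one ring to an agent of a later ring has its direction in $[\pi/6,5\pi/6]$. By Lemma~\ref{le:cross} and its mirror image, elevations cannot decrease from one ring to a later ring among right-going agents, nor among left-going agents.

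Let $r_k$ be the largest elevation of a right-going agent in rings $1,\dots,k$, or $-\eta$ if there is none. Define $l_k$ likewise for left-going agents. In ring $k$, the two kinds of elevation then lie in $[r_{k-1},r_k]$ and $[l_{k-1},l_k]$. The numbers $\delta_k=r_k+l_k$, $0\le k\le T$, are nondecreasing and lie in $[-2\eta,2\eta]$. Some $k$ satisfies
\begin{equation}\label{eq:W}
W:=\delta_k-\delta_{k-1}\le\gamma+\mu|\delta_{k-1}|.
\end{equation}
To see this, let $\Phi(t)=\int_0^t\mu\,(\gamma+\mu|y|)^{-1}dy$. On an interval starting at $t$ and having length $h=\gamma+\mu|t|$, the integrand is at least $\mu/(2h)$. Every $k$ violating \eqref{eq:W} thus increases $\Phi$ by at least $\mu/2$. However, $\Phi(2\eta)-\Phi(-2\eta)\le2\log N<T\mu/2$.

Fix such a $k$, and write $r=r_{k-1}$, $l=l_{k-1}$ and $\delta=r+l$. Both intervals $[r,r_k]$ and $[l,l_k]$ have length at most $W$. From now on only ring $k$ is considered, with its centre as origin.

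\textit{Step 3: This ring contains a witness.}

\textit{Case 1: $|\delta|\le\gamma/\mu$.} Here $W\le2\gamma$. Take a triple with angle $\phi\in(r-\gamma,r]$. Two of its agents go the same way, and their headings differ by at most $2\gamma$. If they are right-going, the headings are within $3\gamma$ of $u(\phi)$. If they are left-going, the headings are within $|\delta|+3\gamma$ of $-u(\phi)$. Lemma~\ref{le:over} with $D\le2s$ gives a distance of at most
\[
2s(\gamma/\mu+3\gamma+2\gamma/\eps)\le w,
\]
and hence a witness.

\textit{Case 2: $|\delta|>\gamma/\mu$.} Here $\gamma<\mu|\delta|$ and $W\le2\mu|\delta|$. List the triples with angles in $(r-\gamma,r_k+\gamma]$ in increasing order of their angles $\phi_j$. Suppose first that all their agents are right-going, and let $m_j$ be the least elevation in triple $j$. The first triple has $m_j\ge r\ge\phi_j$, and the last has $m_j\le r_k<\phi_j$. So there is a $j$ with
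\[
m_j\ge\phi_j,\qquad m_{j+1}<\phi_j+\gamma.
\]
These angles have absolute value at most $\eta+\gamma<1/4$, and the two middle agents are at least $40s$ apart. Every vector from triple $j$ to triple $j+1$ therefore has its direction in $[\pi/6,5\pi/6]$. By Lemma~\ref{le:cross}, all elevations in triple $j$ are at most $m_{j+1}$, so they lie in $[\phi_j,\phi_j+\gamma]$. Lemma~\ref{le:over} gives a distance of at most $s(\gamma+\gamma/\eps)\le w$, which is again a witness.

Consequently, some left-going agent $x$ lies in a triple with angle $\phi\in(r-\gamma,r_k+\gamma]$. By the mirror argument, some right-going agent $x'$ lies in a triple with angle $\pi-\phi'$, where $\phi'\in(l-\gamma,l_k+\gamma]$. Let their headings be $V=u(\pi-l')$ and $U=u(r')$, respectively. Then $|\phi-r'|$ and $|\phi'-l'|$ are at most $W+\gamma\le3\mu|\delta|$. Also $s\le\rho\gamma\le\rho\mu|\delta|$. It follows that
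\[
x=\rho U+E,\quad x'=\rho V+E',\quad\|E\|,\|E'\|\le4\mu\rho|\delta|.
\]
The two rays thus nearly close a rhombus. The equation $x+aV=x'+bU$ reads
\[
(a-\rho)V-(b-\rho)U=E'-E.
\]
Since $r'+l'\in[\delta,\delta+W]$ and $|r'+l'|\le1/3$,
\[
|\det(U,V)|=|\sin(r'+l')|\ge|\delta|/2.
\]
Cramer's rule gives $|a-\rho|,|b-\rho|\le16\mu\rho=\eps\rho/2$. So $a$ and $b$ are positive and matched. This witness completes the contradiction.

\textit{Step 4: Finite circles and the value of $n$.}
A witness for one choice of headings gives a distance below $2w$ for all nearby choices. By compactness, finitely many witnesses serve all choices of headings in this way. For sufficiently large $R$, every path is longer than all their distances $a,b$, and (P1) gives $\kappa\le2w$.

The construction uses $6NTG^2\le A_\eps N\log N$ agents, where $A_\eps\ge1$ depends only on $\eps$. For large $n$, take $N=\lfloor n/(A_\eps\log n)\rfloor$ and place the unused agents anywhere that respects the separation. Then $2w\le C_\eps s\log n/n$. The finitely many smaller values of $n$ are covered by enlarging $C_\eps$.
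\end{proof}

\subsection{Proposed One-Turn Policy}

Suppose now that an agent may take a short sidestep into a lane before moving to the circle. A common direction for all lanes is the natural first attempt. However, there are families of $n$ disjoint congruent discs for which every direction has a line meeting order $\sqrt{n\log n}$ of them \cite{akp}. Algorithm~\ref{alg:turn} avoids this logarithm. It peels off agents until it meets a congested strip, and then rotates the lane direction. Set
\[
K=\lfloor\sqrt n\rfloor,\qquad w=\frac{s}{12(K+1)},\qquad\alpha=\frac\pi{2K},
\]
and let $e_k=u(k\alpha)$ and $\nu_k=u(k\alpha+\pi/2)$.

\begin{algorithm}[t]
\caption{One-Turn Path Assignment}\label{alg:turn}
\begin{algorithmic}[1]
\State $P_0\gets$ the set of all agents.
\For{$k=0,1,\dots,K$}
\For{$i\in P_k$, in nonincreasing order of $\ip{x_i}{e_k}$}
\State $y_i\gets\ip{x_i}{\nu_k}$.
\State $z_i\gets$ the least $z\ge y_i$ outside all intervals $I_j$ formed earlier in this round.
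\State $I_i\gets(y_i-w,z_i+w)$, an open interval.
\EndFor
\State Call a component of $\bigcup_{i\in P_k}I_i$ \emph{long} if its length exceeds $s/3$.
\If{no component is long}
\State Accept all agents of $P_k$ and stop.
\EndIf
\State $b_k\gets$ the lower end of the lowest long component.
\State Accept the agents with $I_i\subset(-\infty,b_k)$.
\State $P_{k+1}\gets$ the agents of $P_k$ not accepted.
\EndFor
\end{algorithmic}
\end{algorithm}

An agent accepted in round $k$ first makes the \emph{sidestep} $(z_i-y_i)\nu_k$ and then follows its \emph{lane} in direction $e_k$. It stops when it first meets $\mathcal C$. Since its interval lies in a component that is not long, its sidestep is shorter than $s/3$.

\begin{theorem}\label{th:turn}
For every configuration, Algorithm~\ref{alg:turn} accepts all agents, and their paths are pairwise at least $w$ apart. Hence, for all $R$, $\eps$ and $\tau$,
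\[
\kappa\ge\frac{s}{12(\sqrt n+1)}.
\]
\end{theorem}
\begin{proof}
\textit{Separation.} The lanes may be treated as infinite. Suppose that $i$ and $j$ are accepted in the same round $k$, with $i$ processed first. The $\nu_k$-coordinates on the path of $i$ lie in $[y_i,z_i]$, and $z_j\notin I_i$. So the lane of $j$ is at least $w$ from that path. The sidestep of $j$ has an $e_k$-coordinate no larger than that of $i$, so the nearest point to it on the path of $i$ lies on the sidestep of $i$. The two sidesteps are more than $s-2s/3\ge w$ apart.

Suppose next that $i$ is accepted in round $k$ and $j$ in round $l>k$. The path of $i$ has $\nu_k$-coordinates at most $b_k-w$, whereas
\begin{equation}\label{eq:above}
\ip{x_j}{\nu_k}\ge b_k+w\quad\text{for all }j\in P_{k+1}.
\end{equation}
With $\beta=(l-k)\alpha\in[\alpha,\pi/2]$,
\begin{equation}\label{eq:rot}
\nu_k=\cos\beta\;\nu_l+\sin\beta\;e_l.
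\end{equation}
Neither leg of the path of $j$ therefore decreases its $\nu_k$-coordinate, and the two paths are at least $2w$ apart.

\textit{Termination.} Suppose that all $K+1$ rounds have a long component. Define
\[
H_k=\{i\in P_k:\ 0\le\ip{x_i}{\nu_k}-b_k-w\le s/3\}.
\]
In round $k$, the interval $[y_i,z_i)$ is covered by earlier intervals. By induction, $\bigcup_i I_i$ is the union of the sets
\[
(y_i-w,y_i)\cup[z_i,z_i+w),
\]
each of which has measure $2w$ and lies in $I_i$. Only agents of $H_k$ can contribute to covering $(b_k,b_k+s/3)$. Hence
\begin{equation}\label{eq:heavy}
|H_k|\ge\frac{s}{6w}=2(K+1).
\end{equation}

These sets cannot overlap much. Let $k<l$, $i\in H_k\cap H_l$ and $j\in H_l$. Since $j\in P_{k+1}$, \eqref{eq:above} gives $\ip{x_i-x_j}{\nu_k}\le s/3$. Also $|\ip{x_i-x_j}{\nu_l}|\le s/3$. By \eqref{eq:rot} and $\sin\beta\ge1/K$,
\[
\ip{x_i-x_j}{e_l}\le2sK/3.
\]
So every agent of $H_l$ that belongs to an earlier $H_k$ has its $e_l$-coordinate within $2sK/3$ of the least such coordinate in $H_l$. The set $H_l$ lies in a strip of width $s/3$, so its $e_l$-coordinates differ pairwise by at least $\sqrt8\,s/3>2s/3$. At most $K+1$ agents of $H_l$ therefore belong to earlier sets.

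By \eqref{eq:heavy}, each of $H_0,\dots,H_K$ contains at least $K+1$ new agents. This gives $n\ge(K+1)^2>n$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:cut}
Let $\eps=1$ and $R\ge s\sqrt n$. There is a configuration in which every plan, with paths of any shape, has $\kappa\le2\pi s/\sqrt n$.
\end{proposition}
\begin{proof}
Take $n$ points of a centred square grid with spacing $s$ and $\lceil\sqrt n\rceil$ points per side. They lie inside the circle of radius $s\sqrt n$. Every path meets this circle, and two of the $n$ meeting points are within $2\pi s\sqrt n/n$ of each other.
\end{proof}

\subsection{Uniform Circular Formation}

For uniform straight plans, the dependence on the mismatch can be determined up to absolute constants. Fix any regular $n$-gon inscribed in $\mathcal C$, and assign its vertices to the agents so as to minimize $\sum_i\|g_i-x_i\|$.

\begin{theorem}\label{th:uniform}
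If $\|x_i\|\le R/2$ for all $i$, this straight plan satisfies
\begin{equation}\label{eq:uniform}
\kappa\ge\max\Big\{\frac{s}{7+5n},\ \min\Big\{\frac R{4n},\frac{s-\Delta}{7+5\eps n}\Big\}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Fix an instant of an execution and two agents $i,j$ that have travelled $a\ge b$, respectively. Let $a',b'$ be their remaining distances, and put
\[
e=x_i+au_i-x_j-bu_j,\quad D=\|e\|,\quad\sigma=\|u_i-u_j\|.
\]
If $D\ge R/(4n)$, then $D$ is at least the right side of \eqref{eq:uniform}, because $s\le R$. Assume $D<R/(4n)$.

\textit{Step 1: The headings differ.}
The point $y=x_i+(a+b')u_i$ satisfies $\|y-g_j\|\le D+b'\sigma$. Write $y=(1-t)x_i+tg_i$ with $t\ge0$, and let $A=\|tg_i-g_j\|$. Then $A\ge|1-t|R$. Also $A\ge R\sin(2\pi/n)\ge4R/n$, since $g_i$ and $g_j$ subtend an angle of at least $2\pi/n$ at the origin. Thus
\[
\|y-g_j\|\ge A-|1-t|R/2\ge A/2\ge2R/n.
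\]
It follows that $b'\sigma>7R/(4n)$. Since $b'\le3R/2$,
\begin{equation}\label{eq:sigma}
b'\sigma>7D,\qquad\sigma>\frac7{6n}.
\end{equation}

\textit{Step 2: The agents have not travelled far.}
Let $L_1=a+b'$ and $L_2=b+a'$. Then
\[
g_j-x_i=au_i+b'u_j-e,\qquad g_i-x_j=a'u_i+bu_j+e.
\]
Hence $L_1,L_2\ge R/2-D\ge0.3R$, while $L_1+L_2=\ell_i+\ell_j\le3R$. Optimality of the assignment gives
\[
L_1+L_2\le\|g_j-x_i\|+\|g_i-x_j\|.
\]
Apply $\|q\|\le L+(\|q\|^2-L^2)/(2L)$ to the two norms, with $L=L_1$ and $L=L_2$ respectively. Use the identity $\|au_i+b'u_j\|^2=L_1^2-ab'\sigma^2$ and its counterpart for $L_2$. With $h=ab'/L_1+a'b/L_2$, the result is
\begin{align*}
h\sigma^2&\le2\Big(\frac{a'}{L_2}-\frac a{L_1}\Big)\ip e{u_i-u_j}+D^2\Big(\frac1{L_1}+\frac1{L_2}\Big)\\
&\le2D\sigma+D^2\Big(\frac1{L_1}+\frac1{L_2}\Big).
\end{align*}
Now $h\le(L_1+L_2)/4$, and each of $L_1,L_2$ is at least a tenth of their sum. So $h(1/L_1+1/L_2)\le1/0.36<3$. Multiplying the last display by $h$ gives $(h\sigma)^2\le2D(h\sigma)+3D^2$, and hence $h\sigma\le3D$. In particular, $ab'\sigma\le3D(a+b')$. Together with \eqref{eq:sigma}, this yields
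\begin{equation}\label{eq:a}
a\sigma\le21D/4,\qquad a\le5nD.
\end{equation}

\textit{Step 3: The initial separation is nearly intact.}
By \eqref{eq:a},
\[
s\le\|x_i-x_j\|\le D+b\sigma+(a-b)\le7D+(a-b).
\]
Since $a-b\le a\le5nD$, it follows that $D\ge s/(7+5n)$. By \eqref{eq:sigma}, $b'>0$, so agent $j$ has not arrived. Then (P2) gives $a-b\le\Delta+5\eps nD$, and therefore $D\ge(s-\Delta)/(7+5\eps n)$.
\end{proof}

\begin{theorem}\label{th:line}
Let $R\ge n^2s$, and let the agents lie at spacing $s$ on a segment centred at the origin. Every uniform straight plan satisfies
\[
\kappa\le\min\Big\{\frac{550\,s}{1+\eps n},\ (s-\Delta)_++\frac{8s}n\Big\}.
\]
\end{theorem}
\begin{proof}
Take the segment to be horizontal, write $u_i=u(\theta_i)$, and let $\gamma=2\pi/n$. Each $\theta_i$ differs from the polar angle of $g_i$ by at most $\arcsin(ns/(2R))\le\gamma/8$. So the headings have the same cyclic order as the goals, and consecutive headings differ by an angle in $[3\gamma/4,5\gamma/4]$. Every path has length at least $ns$.

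\textit{Delays.} At least two headings are within $5\gamma/4$ of the rightward direction. One of them belongs to an agent that has a right neighbour. Let this agent start at once with speed $v$, while the neighbour waits for time $\tau$. After it has travelled $\min(\Delta,s)$, their distance is at most $(s-\Delta)_++5s\gamma/4\le(s-\Delta)_++8s/n$.

\textit{Speeds.} If $\eps n<30$, the first bound follows from $\kappa\le s$. Assume $\eps n\ge30$ and $\kappa>0$. Put $\beta=5\gamma/(4\eps)<1/2$, so that $\arcsin\beta\le1.05\beta$. Call an agent \emph{upper} if $\sin\theta_i\ge\beta$, \emph{lower} if $\sin\theta_i\le-\beta$, and \emph{flat} otherwise. The flat headings lie in two arcs of length at most $2.1\beta$ each. Their number $F$ therefore satisfies
\[
F\le2\Big(\frac{2.1\beta}{3\gamma/4}+1\Big)\le\frac9\eps.
\]

Consider upper agents $i,j$ with consecutive headings $0<\theta_i<\theta_j<\pi$. If $x_i$ were to the left of $x_j$, the endpoints of their paths would alternate on the boundary of the upper half-disc. The paths would then cross at distances $a,b$ with $a\sin\theta_i=b\sin\theta_j$. The two sines are at least $\beta$ and differ by at most $5\gamma/4=\eps\beta$. So $a,b$ would be matched, and $\kappa=0$. Hence, from right to left, the upper agents receive the upper headings in increasing order. The symmetric statement holds for the lower agents.

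Divide the rightmost $3(F+1)\le30/\eps\le n$ agents into consecutive blocks of three. Some block contains no flat agent. By symmetry, assume that it contains two upper agents, and choose them with no upper agent in between. They are at distance $D\le2s$ and have consecutive headings. Both are among the first $30/\eps$ upper agents, so their heading angles are at most
\[
\arcsin\beta+\frac{30}\eps\cdot\frac{5\gamma}4\le32\beta.
\]
Their paths are longer than $D/\eps$. Lemma~\ref{le:over} and (P1) give
\[
\kappa\le2s(32\beta+\beta)=\frac{165\pi s}{\eps n}\le\frac{550s}{1+\eps n}.\qedhere
\]
\end{proof}

\begin{remark}
Let $R\ge n^2s$, and consider configurations within $R/2$ of the centre. By Theorems~\ref{th:uniform} and~\ref{th:line}, the optimal worst-case clearance of uniform straight plans is $\Theta(s/(1+\eps n))$ for $\Delta\le s/2$ and $\Theta(s/n)$ for $\Delta\ge s$, with absolute constants. In the first regime, a clearance proportional to $s$ can be guaranteed exactly when $\eps=O(1/n)$. The optimal policy does not need to know $\eps$ or $\tau$.
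\end{remark}

\subsection{Computational Complexity}

The policies of Theorems~\ref{th:rays} and~\ref{th:uniform} each solve one linear assignment problem, which takes $O(n^3)$ arithmetic operations. A round of Algorithm~\ref{alg:turn} sorts the agents and maintains a union of intervals in a balanced search tree, in $O(n\log n)$ operations. There are at most $\sqrt n+1$ rounds, so the total is $O(n^{3/2}\log n)$. For comparison, the worst-case bound given in \cite{kr} is $O(n^2\log n)$.

\subsection{Discussion}

Theorems~\ref{th:rays} and~\ref{th:turn} separate infinite paths. They therefore apply to any closed boundary enclosing the agents, convex or not. Theorem~\ref{th:uniform} uses timing only through (P2), so it also covers speeds that vary within $[(1-\eps)v,v]$. If each agent stays within $\delta_u$ of a nominal execution, because of measurement or tracking error, every guarantee decreases by at most $2\delta_u$.

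The results have three limitations. First, Theorem~\ref{th:mismatch} matches Theorem~\ref{th:rays} only up to a logarithm, and gives no explicit value of $C_\eps$ or of the required radius. Second, Theorem~\ref{th:uniform} needs a margin between the agents and the circle, and its optimality is proved only for $R\ge n^2s$ and in the two delay regimes stated. Third, the upper bounds concern worst-case configurations, so they are consistent with the low conflict rates observed for random configurations in \cite{kr}.

\section{Illustrative Examples}\label{sec:ex}

The examples below are direct calculations, and no simulations are used.

\subsection{Example 1}

Place three agents at the vertices of an equilateral triangle centred at the origin, and a fourth halfway between the origin and one vertex. The policy of \cite{kr} serves the inner agent first and sends it radially outward, through that vertex. A long enough delay of the outer agent then causes a collision, even for point agents. The policy of Theorem~\ref{th:rays} keeps the four agents at least $s/\sqrt2$ apart under every timing.

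\subsection{Example 2}

Take discs of diameter $0.15$~m, speed $v=0.5$~m/s and delay bound $\tau=0.2$~s, as in the simulations of \cite{kr}, and let $n=100$. With $s=2$~m, $R=64$~m, a mismatch of $1\%$ and all agents within $32$~m of the centre, \eqref{eq:uniform} gives $\kappa\ge0.158$~m. The discs thus reach a regular polygon safely from every such configuration. If nothing is known about timing, Theorem~\ref{th:rays} guarantees safety for $s\ge4.8$~m, with unrestricted goals on the circle.

The constants in Theorem~\ref{th:turn} have not been optimized, and its guarantee overtakes that of Theorem~\ref{th:rays} at about $n=1500$. For $n=10^4$, the two guarantees are approximately $s/1212$ and $s/3183$, respectively.

\section{Conclusion}\label{sec:con}

This article determines the cost of uncertain timing in one-shot circular formation. Under arbitrary timing and for $R\ge7s\sqrt n$, the optimal worst-case clearance is $\Theta(s/n)$ with straight paths. With one turn it is $\Theta(s/\sqrt n)$, which is the best order for paths of any shape. On sufficiently large circles, a fixed speed mismatch is as harmful to straight paths as full asynchrony, up to a logarithm and a constant depending on the mismatch. For uniform formation from the inner half-radius of a large circle, with short delays, the order of the optimum for straight paths is $s/(1+\eps n)$.

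Several questions remain open. These include the exact asymptotic constant for asynchronous straight paths on large circles, which lies between $\pi$ and $6\pi$, and whether the logarithm in Theorem~\ref{th:mismatch} is necessary. The joint dependence on $\eps$ and $n$ for unrestricted goals and the corresponding limits in three dimensions are also left for future work.

\end{document}
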